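\documentclass{article}

\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsthm,amsmath,amssymb}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\loc}{{\rm loc}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Convergence of the localized ensemble transform particle filter\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Data assimilation for spatially extended systems has to work with far fewer ensemble members than state variables. The localized ensemble transform particle filter attempts this by solving a small optimal transportation problem around every grid point and keeping one component of each solution. Nothing in the construction forces these components to fit together. We prove that they do for a class of nonlinear, non-Gaussian models on graphs of bounded degree. The models have analytic coefficients, and either the dependence on the previous state is weak or the observations are accurate. The analysis ensemble then approximates all joint marginals of the Bayesian filter up to any given order. The bias decays exponentially in the localization radius at every site. The required ensemble size grows only logarithmically with the dimension and with the number of assimilation cycles. Moreover, the ensemble members follow the optimal transport map of the full high-dimensional inference problem.
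\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62M20, 93E11, 49Q22, 82B20

\section{Introduction}

We study the approximation of a nonlinear filter in $N$ dimensions by an ensemble of size $M\ll N$. Standard particle filters fail in this regime because their weights collapse \citep{bbl}. \citet{reich} replaced resampling by a deterministic linear transformation, obtained from a discrete optimal transportation problem, and gave a convergence result for fixed $N$. He closed by asking which modifications, localization for instance, would make this ensemble transform (ET) method work for $M\ll N$. \citet{chengreich} then proposed the localized ET filter, which solves a separate transport problem in a window around each site. Their experiments indicate that it can overcome the curse of dimensionality. See \citet{farchi} and \citet{graham} for comparisons and variants.

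To our knowledge no convergence theorem for the localized ET filter is available. The difficulty is that neighboring sites are updated with different couplings of different measures. Even if the marginal at each site is right, the joint distribution may be wrong, and the next forecast depends on the joint distribution. Existing results on transport filters concern methods without localization \citep{myers,corenflos,aljarrah} or convergence to a mean-field limit \citep{jorgensen}. Rigorous results on localized ensemble Kalman filters \citep{tong,csw} treat linear models. The closest earlier result is due to \citet{rvh}. They bound the local error of the block particle filter, uniformly in time and dimension, when the transition densities depend weakly on the previous state. That filter discards all dependence between blocks, so its bias at block boundaries persists however large the blocks and the ensemble are.

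We prove that the localized ET filter, with a top-hat localization function of radius $r$, converges to the Bayesian filter at every site. On a grid in $\mathbb{Z}^d$, Theorem \ref{main} shows that
\[
r\approx C\log(1/\varepsilon),\qquad M\ \ge\ \exp\bigl(C\log^{2d}(1/\varepsilon)\bigr)\,\log(2Nn/\delta)
\]
suffice to obtain, with probability $1-\delta$, all $k$-site marginals in each of the first $n$ cycles to accuracy $\varepsilon$. The constants do not depend on $N$ or $n$. The logarithmic factor is necessary for such a simultaneous statement. For one prescribed marginal, $N$ drops out altogether. The distributions may be multimodal, and the theorem also holds on expanding graphs, where most sites of any small block lie near its boundary. We assume analytic coefficients and a smallness condition. The latter holds under weak dependence, as in \citet{rvh}, and also for strongly coupled dynamics with sufficiently accurate observations. It does not involve $r$.

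The proof solves the Monge--Amp\`ere equations of all windows at once, in a norm that does not grow with the window, and with holomorphic dependence on the data. Since optimal maps between product measures factorize, the localized and the exact filter then have the same Taylor expansion in the interaction up to order $r/2$. The same norm shows that sampling errors do not accumulate. We borrow the tree estimates of cluster expansions \citep{kp,fmn}, the principle that analyticity implies locality (see, e.g., \citealp{regts}), and a stability argument for optimal couplings \citep{gigli,linochetto}. Optimal transportation for Gibbs measures and for local perturbations of product measures has been studied by other methods by \citet{kz} and \citet{khoo}.

Section \ref{sec2} describes the models and the algorithm and gives two examples. Section \ref{sec3} treats a single analysis step. Section \ref{sec4} combines it with the forecast step and contains the convergence theorem.

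\section{Spatially extended models and the localized ET filter} \label{sec2}

Let $V$ be the set of sites of a graph with $|V|=N$. Write $B(v,r)$ for the closed ball of radius $r$ around $v$, and assume $|B(v,1)|\le\Delta$ for all $v$. States are vectors $x=(x_v)\in I^V$ with $I=[0,1]$, and $x_B$ is the restriction to $B\subset V$. The transition from time $n$ to time $n+1$ has probability density function (PDF)
\[
\prod_{v\in V}p_{n,v}(x_v'\,|\,x_{B(v,1)}).
\]
The observations are fixed throughout, and their likelihood at time $n$ is $\prod_v g_{n,v}(x_v)$. Starting from a forecast distribution $\pi_1^f$, the Bayesian filter forms the analysis $\pi_n^a\propto\pi_n^f\prod_vg_{n,v}$ and propagates it to $\pi_{n+1}^f$. A subscript $B$ on a measure denotes its marginal. On one-site objects it denotes the product over $B$, as in $g_{n,B}=\prod_{v\in B}g_{n,v}$.

Fix an integer $r\ge1$. We call the balls $B(v,r)$ \emph{windows} and put $b=\max_v|B(v,r)|$. The localized ET filter starts from $M$ independent samples of $\pi_1^f$. Given the forecast ensemble $x_1^f,\ldots,x_M^f$ at time $n$, it computes for each window $B$ the normalized weights $w_i^B\propto g_{n,B}(x^f_{i,B})$ and a solution $(t_{ij}^B)$ of the linear program
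\begin{equation}\label{LP}
\min\sum_{i,j=1}^M t_{ij}\,|x^f_{i,B}-x^f_{j,B}|^2,\qquad t_{ij}\ge0,\quad\sum_it_{ij}=\frac1M,\quad\sum_jt_{ij}=w_i^B .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. The analysis ensemble is assembled site by site,
\begin{equation}\label{LET}
x^a_{j,v}=M\sum_{i=1}^Mt_{ij}^{B(v,r)}\,x^f_{i,v}.
\end{equation}
Its members are then propagated independently under the model. Ties in (\ref{LP}), and windows in which all likelihood values vanish, may be handled by any measurable rule that uses only the data of the window. We denote the empirical measures of the two ensembles at time $n$ by $\hat\pi_n^f$ and $\hat\pi_n^a$.

Fix $\Lambda>0$ and $\varrho,\sigma,\kappa\in(0,1]$, and let $\Omega=\{z\in\mathbb{C}:{\rm dist}(z,I)<\varrho\}$. We assume the following for all $n$ and $v$.
\begin{itemize}
\item[(A1)] The function $g_{n,v}$ vanishes outside a closed interval $J_{n,v}\subset I$ of length $\sigma_{n,v}\ge\sigma$. The case $J_{n,v}=I$ is allowed. If $\iota_{n,v}$ is the increasing affine map from $I$ onto $J_{n,v}$, then $\log(g_{n,v}\circ\iota_{n,v})$ extends holomorphically to $\Omega$ with modulus at most $\Lambda$.
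\item[(A2)] There are PDFs $q_{n,v}$ on $I$, whose logarithms extend holomorphically to $\Omega$ with modulus at most $\Lambda$, such that $\pi_1^f=q_{1,V}$ and
\[
p_{n,v}\bigl(x_v'\,|\,\iota_n(s)_{B(v,1)}\bigr)=q_{n+1,v}(x_v')\,\bigl(1+\chi_{n,v}(x_v',s_{B(v,1)})\bigr),\qquad s\in I^V.
\]
Here $\iota_n$ acts componentwise, and $\chi_{n,v}$ is holomorphic on $\Omega\times\Omega^{B(v,1)}$ with modulus at most $\kappa$.
\end{itemize}
Only $\kappa$ will have to be small. It measures how much a transition density varies over those previous states that are compatible with the observations. The threshold for $\kappa$ will not depend on $\sigma$, so both of the following situations are covered.

\medskip
{\sc Example.} {\it Let $p_{n,v}(x_v'|x)\propto\exp(-U(x_v')+\beta W_v(x_v',x_{B(v,1)}))$, where $U$ and $W_v$ are polynomials of bounded degree with bounded coefficients. The potential $U$ may have several wells. Observe an arbitrary set of sites through a polynomial forward map with Gaussian errors, and let the observed values be bounded. Then (A1) and (A2) hold with $\sigma=1$ and $\kappa=O(|\beta|)$.}

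\medskip
{\sc Example.} {\it Let $p_{n,v}(x_v'|x)\propto\exp(-(x_v'-f_v(x_{B(v,1)}))^2/2Q)$ on $I$, where $Q>0$ and $f$ is a fixed polynomial lattice map. A lattice of chaotic logistic maps with any coupling strength is one instance. Suppose that the observation at each site tells which of $1/\sigma$ equal subintervals contains $x_v$. For small $\varrho$, the function $\log p_{n,v}$ is bounded and holomorphic. Take $q_{n+1,v}=p_{n,v}(\cdot\,|\,\iota_n(0))$. Then (A1) and (A2) hold with $\kappa=O(\sigma)$, and with $\Lambda$ and $\varrho$ independent of $\sigma$.}

\medskip
Constants $c,C,c_1,C_1,\ldots$ are positive and depend only on $\Delta$, $\Lambda$ and $\varrho$. Constants $C_\sigma$ may also depend on $\sigma$. Unnumbered constants may change from line to line. We often use Cauchy's estimate in the following form: a holomorphic map between complex Banach spaces that is bounded by $m$ on a ball of radius $2\gamma$ is $(m/\gamma)$-Lipschitz on the concentric ball of radius $\gamma$.

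\section{Optimal transportation in many variables} \label{sec3}

We fix a time $n$ and omit it from the notation. Our first task is to construct a function space adapted to the linearized Monge--Amp\`ere equation.

Consider a single site and omit $v$ as well. Let $q^a$ be the PDF on $I$ proportional to $(gq)\circ\iota$. Since $\iota(\Omega)\subset\Omega$, its logarithm is holomorphic on $\Omega$ and bounded by $4\Lambda$. Let $\tau:I\to I$ be the increasing bijection with $q^a(\tau)\tau'=q$. Then $1/\tau'$ and the first five derivatives of $\tau$ are bounded by $C$. With Neumann boundary conditions, the operator
\begin{equation}\label{L}
Lf=\frac1q\bigl(q^a(\tau)f'\bigr)'=\frac{f''}{\tau'}+(\log q^a)'(\tau)\,f'
\end{equation}
is self-adjoint in $L^2(q)$ and has discrete spectrum. Its kernel consists of the constants. By the Poincar\'e inequality on $I$, all other eigenvalues of $-L$ are at least $e^{-5\Lambda}$.

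Put $\lambda_0=0$ and $\lambda_l=4^{l-1}e^{-5\Lambda}$ for $l\ge1$. Let $E_l$ be the complex spectral subspace of $-L$ for the interval $[\lambda_l,\lambda_{l+1})$, and let $\Pi_l$ be the orthogonal projection onto it. On $E_0=\mathbb{C}$ we use the modulus as norm. On $E_l$, $l\ge1$, we use the Besov-type norm $\|f\|=K2^l\|f\|_{L^2(q)}$.

\begin{lemma}\label{onesite}
The constant $K\ge1$ can be chosen, depending only on $\Lambda$ and $\varrho$, so that the following hold. Suprema are taken over the unit balls of $E_l$ for $f$ and of $E_{l'}$ for $\tilde f$.
\begin{itemize}
\item[(i)] If $f\in E_l$ and $l\ge1$, then $\|f\|_\infty\le e^{-1}\|f\|$ and $|f(x)-f(y)|\le|x-y|^{1/2}\|f\|$.
\item[(ii)] $\sum_m\sup\|\Pi_m(f\tilde f)\|\le1$.
\item[(iii)] $\sum_m\sup\|\Pi_mf'\|\le C\lambda_l^{1/2}$ and $\sum_m\sup\|\Pi_mf''\|\le C\lambda_l$.
\item[(iv)] $\sum_m\|\Pi_mF\|\le C\|F\|_{H^2}$ for every $F\in H^2(I)$.
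\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $K$. For $f\in E_l$ we have
\begin{equation}\label{bernstein}
\|f\|_{H^\nu}\le C2^{\nu l}\|f\|_{L^2},\qquad \nu=0,\ldots,4 .
\end{equation}
For $\nu=1$ this follows from the quadratic form of $L$. The other cases follow by solving (\ref{L}) for $f''$ and using $Lf\in E_l$. In particular $\|f\|_{H^1}\le C\|f\|/K$ for $l\ge1$, which gives (i) for large $K$.

Next we show that, without any boundary condition on $F$,
\begin{equation}\label{offdiag}
\|F\|_{L^2}\le2^{-l},\quad\|F\|_{H^2}\le2^l\qquad\Longrightarrow\qquad2^m\|\Pi_mF\|_{L^2}\le C2^{-|m-l|/2}.
\end{equation}
This is clear for $m\le l$. For $m>l$, every $L^2$-unit vector of $E_m$ has the form $Lu$ with $u\in E_m$ and $\|u\|_{L^2}\le C4^{-m}$. Interpolation gives $\|u\|_\infty\le C2^{-3m/2}$ and $\|F'\|_\infty\le C2^{l/2}$. Two integrations by parts yield
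\[
\Bigl|\int F\,(Lu)\,q\Bigr|=\Bigl|\int(LF)\,u\,q-\bigl[q^a(\tau)F'u\bigr]_0^1\Bigr|\le C\bigl(2^{l-2m}+2^{(l-3m)/2}\bigr),
\]
which proves (\ref{offdiag}).

The case $l=0$ of (\ref{offdiag}) gives (iv). Applying it to multiples of $f'$ and $f''$ and using (\ref{bernstein}) gives (iii). Part (ii) is trivial if $l$ or $l'$ is zero. For $1\le l'\le l$ we have $\|f\tilde f\|_{L^2}\le CK^{-2}2^{-l}$ and
\[
\|f\tilde f\|_{H^2}\le C\bigl(\|f\|_{H^2}\|\tilde f\|_{H^1}+\|f\|_{H^1}\|\tilde f\|_{H^2}\bigr)\le CK^{-2}2^l .
\]
Hence $\|\Pi_m(f\tilde f)\|\le CK^{-1}2^{-|m-l|/2}$, and (ii) holds for large $K$.
\end{proof}

We now return to $I^V$. For a multi-index $\alpha\in\mathbb{N}_0^V$ let $\supp\alpha=\{v:\alpha_v\ne0\}$. Give the finite-dimensional space $E_\alpha=\bigotimes_vE_{v,\alpha_v}$ the projective tensor norm, whose unit ball is the convex hull of the products of one-site functions of norm at most one. A function in $E_\alpha$ depends only on the variables in $\supp\alpha$, and it has $q_v$-mean zero in each of them. Let $f=\sum_\alpha f_\alpha$ be the corresponding orthogonal expansion in $L^2(q_V)$, and put
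\[
\|f\|=\sum_\alpha\|f_\alpha\|,\qquad\|f\|_a=\sum_{\alpha:\,a\in\supp\alpha}\|f_\alpha\|\quad(a\in V),\qquad[f]=\max_{a\in V}\|f\|_a .
\]
We allow $f$ to depend on a parameter. In that case $\|f_\alpha\|$ denotes the supremum over the parameter, which is thus taken \emph{before} summing over $\alpha$. This convention will let us use a different window at every site.

Let $\mathcal{A}$ be the Banach space of all $f$ with $\|f\|<\infty$. Norms of linear and bilinear maps are submultiplicative under projective tensor products. Lemma \ref{onesite} therefore gives
\begin{equation}\label{algebra}
\|f_\alpha\|_\infty\le e^{-|\supp\alpha|}\|f_\alpha\|,\qquad\|f\tilde f\|\le\|f\|\,\|\tilde f\|,\qquad\|f\tilde f\|_a\le\|f\|_a\|\tilde f\|+\|f\|\,\|\tilde f\|_a .
\end{equation}
For the last inequality, note that $f_\alpha\tilde f_{\alpha'}$ does not depend on $x_a$ unless $a\in\supp\alpha\cup\supp\alpha'$. For a vector field $\xi=(\xi_v)_{v\in V}$ with components in $\mathcal{A}$ we use the norm
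\[
\langle\xi\rangle=\max\Bigl\{\max_v\|\xi_v\|,\ \max_a\sum_v\|\xi_v\|_a\Bigr\}.
\]
We write $\tau(x)=(\tau_v(x_v))_{v\in V}$.

\begin{lemma}\label{compose}
There are $c_1>0$ and $C_1\ge e$ with the following property. Let $A\subset V$, let $F$ be bounded and holomorphic on $\Omega^A$, and let $\langle\xi\rangle<c_1$. Both may depend on the parameter. Then $F(\tau+\xi)\in\mathcal{A}$ depends holomorphically on $(F,\xi)$, and
\[
\|F(\tau+\xi)\|\le C_1^{|A|}\|F\|_\infty,\qquad\|F(\tau+\xi)\|_a\le C_1^{|A|}\|F\|_\infty\sum_{v\in A}\bigl(1_{v=a}+\|\xi_v\|_a\bigr).
\]
The same holds with $\tau$ replaced by the identity.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the contour at distance $\varrho/2$ from $I$. For $\zeta\in\Gamma$, Lemma \ref{onesite}(iv) gives $\|(\zeta-\tau_v)^{-1}\|\le C$. If $c_1$ is small, the series
\[
(\zeta-\tau_v-\xi_v)^{-1}=\sum_{m\ge0}(\zeta-\tau_v)^{-m-1}\xi_v^m
\]
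converges in $\mathcal{A}$. By (\ref{algebra}), its norm is at most $C$ and its $\|\cdot\|_a$-seminorm is at most $C(1_{v=a}+\|\xi_v\|_a)$. Insert these series into Cauchy's integral formula for $F$ on $\Gamma^A$ and apply (\ref{algebra}) again.
\end{proof}

A \emph{potential} is a collection $\Phi=(\Phi_A)_{\emptyset\ne A\subset V}$ of bounded holomorphic functions $\Phi_A$ on $\Omega^A$. It is called real if it is real at real arguments. We set
\[
\pn{\Phi}=\max_{v\in V}\sum_{A\ni v}C_1^{|A|}\|\Phi_A\|_\infty,\qquad\Phi^B=\sum_{A\subset B}\Phi_A .
\]
The function $\Phi^B$ can be as large as a multiple of $|B|\,\pn{\Phi}$. On a large window, the measure $e^{\Phi^B}q_B$ can thus be nearly singular with respect to $q_B$ even if $\pn{\Phi}$ is small. The next lemma is uniform in the window nevertheless.

\begin{lemma}\label{MA}
There are $c_2>0$ and a holomorphic map $(\Phi,\Psi)\mapsto\xi[\Phi,\Psi]=(\xi^B[\Phi,\Psi])_{B\subset V}$, defined for $\pn{\Phi},\pn{\Psi}<c_2$, such that $\langle\xi\rangle<c_1$ with $B$ as the parameter. For real $\Phi,\Psi$ and every $B$, the map
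\[
T^B=\bigl(\iota_v(\tau_v+\xi^B_v)\bigr)_{v\in B}
\]
depends only on $x_B$ and is a bijection from $I^B$ onto $J_B$. It is the gradient of a $C^2$ function whose Hessian has eigenvalues in $[\sigma/C,C]$. It is the optimal transport map, for the squared Euclidean distance, between the PDFs proportional to $e^{\Phi^B}q_B$ and $e^{\Psi^B}g_Bq_B$.
\end{lemma}

\begin{proof}
We look for $\xi_v=\sigma_v^{-1}\partial_v\varphi$, where $\varphi=\varphi^B$ depends only on $x_B$. Put
\[
\mathcal{L}=\sum_v\sigma_v^{-1}L_v,\qquad H_{uv}=\frac{\partial_u\partial_v\varphi}{\tau_u'\sqrt{\sigma_u\sigma_v}} .
\]
The Jacobian determinant of $\tau+\xi$ equals $\det(1+H)\prod_v\tau_v'$. Take logarithms in the change of variables formula and use $q_v^a(\tau_v)\tau_v'=q_v$. Up to an additive constant, the equation to be solved is
\begin{equation}\label{fixed}
\mathcal{L}\varphi=\Phi^B-(\Psi^B\circ\iota)(\tau+\xi)-\sum_v\sum_{m\ge2}\frac{(\log q_v^a)^{(m)}(\tau_v)}{m!}\,\xi_v^m+\sum_{m\ge2}\frac{(-1)^m}m\tr H^m .
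\end{equation}
Our unknown is $f=\mathcal{L}\varphi$. It ranges over those $f=(f^B)\in\mathcal{A}$ for which $f^B$ has mean zero and depends only on $x_B$. Since $V$ is finite, $[\cdot]$ is a complete norm on this space. Let $\mathcal{F}(f)$ be the right-hand side of (\ref{fixed}) minus its mean.

For $\alpha\ne0$ define
\[
\lambda_\alpha=\sum_v\sigma_v^{-1}\lambda_{\alpha_v},\qquad\theta_\alpha(v)=\bigl(\sigma_v^{-1}\lambda_{\alpha_v}/\lambda_\alpha\bigr)^{1/2}.
\]
Thus $\theta_\alpha\in\mathbb{R}^V$ is a Euclidean unit vector supported on $\supp\alpha$. On $E_\alpha$ we have $-\mathcal{L}^{-1}=\int_0^\infty\bigotimes_ve^{tL_v/\sigma_v}\,dt$, and so $\|\varphi_\alpha\|\le\|f_\alpha\|/\lambda_\alpha$. By Lemma \ref{onesite}(iii),(iv) and $\lambda_l^{1/2}\le C\lambda_l$, the contributions of $\varphi_\alpha$ to $\xi_v$ and to $H_{uv}$ have norms at most
\[
C\,\theta_\alpha(v)^2\,\|f_\alpha\|\qquad\mbox{and}\qquad C\,\theta_\alpha(u)\,\theta_\alpha(v)\,\|f_\alpha\|,
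\]
respectively. They depend only on the variables in $\supp\alpha$. The first bound gives $\|\xi_v\|\le C\|f\|_v$ and $\sum_v\|\xi_v\|_a\le C\|f\|_a$, hence $\langle\xi\rangle\le C[f]$. The second gives $\|H_{uv}\|\le\bar H_{uv}$ and $\|H_{uv}\|_a\le\bar H^{(a)}_{uv}$ for the positive semidefinite matrices
\[
\bar H=C\sum_\alpha\|f_\alpha\|\,\theta_\alpha\theta_\alpha^T,\qquad\bar H^{(a)}=C\sum_{\alpha:\,a\in\supp\alpha}\|f_\alpha\|\,\theta_\alpha\theta_\alpha^T .
\]
Clearly $\tr\bar H^{(a)}\le C[f]$. Since $(\theta_\alpha^Ty)^2\le\sum_{v\in\supp\alpha}y_v^2$ for $y\in\mathbb{R}^V$, the operator norm of $\bar H$ is at most $C[f]$ as well. Now (\ref{algebra}) yields
\[
\|\tr H^m\|_a\le m\,\tr\bigl(\bar H^{(a)}\bar H^{m-1}\bigr)\le m\,(C[f])^m .
\]

The coefficient of $\xi_v^m$ in (\ref{fixed}) depends only on $x_v$. By Cauchy's formula on $\Gamma$ its norm is at most $C^m$. For fixed $m$, the sum over $v$ therefore has $[\cdot]$-norm at most $(m+1)C^m\langle\xi\rangle^m$. Lemma \ref{compose} bounds the first two terms of (\ref{fixed}) by $\pn{\Phi}$ and $(1+\langle\xi\rangle)\pn{\Psi}$. Altogether, $\mathcal{F}$ is holomorphic in $(f,\Phi,\Psi)$ for $[f]<c$, and
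\[
[\mathcal{F}(f)]\le C\bigl(\pn{\Phi}+\pn{\Psi}+[f]^2\bigr).
\]
Choose first $\gamma$ and then $c_2$ so small that $[\mathcal{F}(f)]\le\gamma/2$ and $\langle\xi\rangle<c_1$ whenever $[f]<2\gamma$. By Cauchy's estimate, $\mathcal{F}$ contracts the ball $[f]\le\gamma$ by the factor $1/2$. Its iterates starting from zero converge uniformly in $(\Phi,\Psi)$. The fixed point is therefore holomorphic in $(\Phi,\Psi)$, and it is real for real potentials.

It remains to identify $T^B$ in the real case. The series for $\varphi$ and its first two derivatives converge uniformly. Hence $\varphi$ is $C^2$, and $\partial_v\varphi=0$ on the faces $x_v\in\{0,1\}$. We have $T^B=\nabla\phi$ with
\[
\phi(x)=\varphi(x)+\sum_{v\in B}\int_0^{x_v}\iota_v\circ\tau_v,\qquad D^2\phi=\diag(\sigma_v^{1/2})\,\diag(\tau_v')\,(1+H)\,\diag(\sigma_v^{1/2}).
\]
At every point $H$ has operator norm at most $C\gamma$. For small $\gamma$ this gives the Hessian bounds, and in particular $T^B$ is injective. The component $T^B_v$ increases in $x_v$ from one end point of $J_v$ to the other, so $T^B$ maps into $J_B$. For $y$ in the interior of $J_B$, the same boundary values force $x^Ty-\phi(x)$ to attain its maximum in the interior of $I^B$, and there $T^B(x)=y$. By compactness $T^B$ is onto. Equation (\ref{fixed}) now says that $T^B$ pushes the first PDF forward to the second, the additive constant being determined by the total mass. A gradient of a convex function with this property is the unique optimal map \citep{brenier}.
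\end{proof}

The link to the linear program (\ref{LP}) is a known stability estimate \citep{gigli,linochetto}. We include its short proof. Here $W_p$ denotes the Wasserstein distance.

\begin{lemma}\label{stab}
Let $T=\nabla\phi$, where $\phi$ is $C^2$ on a compact convex set $\mathcal{X}$ and its Hessian has eigenvalues in $[c_-,c_+]\subset(0,\infty)$. Let $\mu,\hat\mu$ be probability measures on $\mathcal{X}$, let $\nu$ be the image of $\mu$ under $T$, and let $\hat\nu$ be a probability measure on $T(\mathcal{X})$. Then every optimal coupling $\hat\gamma$ of $\hat\mu$ and $\hat\nu$ satisfies
\[
\int|y-T(x)|^2\,d\hat\gamma\le(c_+/c_-)^3\bigl(c_+W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
For $y=T(x')$ put $G(x,y)=\phi(x)-\phi(x')-y^T(x-x')$. Then
\[
\frac{c_-}{2c_+^2}\,|y-T(x)|^2\le G(x,y)\le\frac{c_+}{2c_-^2}\,|y-T(x)|^2 .
\]
The function $G$ differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$. So $\hat\gamma$ minimizes $\int G$ among all couplings. Take $X\sim\mu$, $\hat X\sim\hat\mu$ and $\hat Y\sim\hat\nu$ such that $(\hat X,X)$ and $(T(X),\hat Y)$ are optimal couplings. Compare $\hat\gamma$ with the law of $(\hat X,\hat Y)$ and use $|\hat Y-T(\hat X)|\le|\hat Y-T(X)|+c_+|X-\hat X|$.
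\end{proof}

\section{Convergence of the sequential algorithm} \label{sec4}

The localized transformation takes each component from a different window. It is in general not a gradient, and we do not know the PDF that it produces. The following lemma shows that the bound $\langle\xi\rangle<c_1$ alone is enough for the next forecast to be described by a small potential again.

\begin{lemma}\label{forecast}
Fix $n$. Let $\chi=(\chi_v)$ be any collection of bounded holomorphic functions on the domains $\Omega\times\Omega^{B(v,1)}$. There are $c_3>0$ and a holomorphic map $(\Phi,\xi,\chi)\mapsto\Phi'=\mathcal{G}_n(\Phi,\xi,\chi)$ into the potentials, defined for $\pn{\Phi}<c_3$, $\langle\xi\rangle<c_1$ and $\|\chi\|_\infty<c_3$, such that $\pn{\Phi'}\le C\|\chi\|_\infty$ and
\begin{equation}\label{marg}
\exp\Phi'^B(x')=\frac{\int\prod_{v\in B}\bigl(1+\chi_v(x_v',\tau+\xi)\bigr)\,e^{\Phi^V}q_V\,dx}{\int e^{\Phi^V}q_V\,dx}\qquad\mbox{for all }B\subset V,\ x'\in\Omega^B .
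\end{equation}
Real data give a real potential.
\end{lemma}

\begin{proof}
Regard $\psi_v=\log(1+\chi_v(x_v',\tau+\xi))$ as an element of $\mathcal{A}$ with parameter $x_v'\in\Omega$. Lemma \ref{compose} and the degree bound give
\begin{equation}\label{psi}
\|\psi_v\|\le C\|\chi\|_\infty,\qquad\sum_v\|\psi_v\|_a\le C\|\chi\|_\infty .
\end{equation}
List the functions $\Phi_A$ and $(\psi_v)_\alpha$ as $U_i$. The support $A_i$ of $U_i$ is $A$ or $\supp\alpha$, respectively. In the second case we say that $i$ carries the \emph{label} $v$. Put $\omega_i=4C_1\|U_i\|_\infty$. For small $c_3$, (\ref{algebra}) and (\ref{psi}) imply
\begin{equation}\label{KP}
\sum_{i:\,a\in A_i}\omega_i\,e^{|A_i|}\le1\quad(a\in V),\qquad\sum_{i\ {\rm with\ label}\ v}\omega_i\,e^{|A_i|}\le C\|\chi\|_\infty\quad(v\in V).
\end{equation}

We use the following bound of \citet[Chapter 9]{fmn}. Suppose that real random variables $Z_1,\ldots,Z_m$ with $|Z_i|\le1$ are the vertices of a graph, and that two disjoint groups of them are independent whenever no edge joins the groups. Then the modulus of their joint cumulant is at most $2^{m-1}$ times the number of spanning trees of the graph. We apply this under the product measure $q_V$, joining two terms when their supports intersect. Let ${\rm ST}(i_1,\ldots,i_m)$ be the number of spanning trees. Splitting into real and imaginary parts, we obtain
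\begin{equation}\label{cumulant}
C_1^m\,|\cum(U_{i_1},\ldots,U_{i_m})|\le{\rm ST}(i_1,\ldots,i_m)\,\omega_{i_1}\cdots\omega_{i_m}.
\end{equation}
Furthermore,
\begin{equation}\label{trees}
\sum_{m\ge1}\frac1{(m-1)!}\sum_{i_2,\ldots,i_m}{\rm ST}(i,i_2,\ldots,i_m)\,\omega_{i_2}\cdots\omega_{i_m}\le e^{|A_i|}.
\end{equation}
Indeed, let $G_d(i)$ be the contribution of the trees of depth at most $d$ when rooted at the first vertex. Then $G_0=1$ and $G_{d+1}(i)=\exp\sum_{i':A_{i'}\cap A_i\ne\emptyset}\omega_{i'}G_d(i')$. Induction and (\ref{KP}) give $G_d(i)\le e^{|A_i|}$.

Define
\[
\Phi'_A=\sum_{m\ge1}\frac1{m!}\sum\cum(U_{i_1},\ldots,U_{i_m}),
\]
where the inner sum runs over the tuples whose set of labels is exactly $A$. Such a tuple has $m\ge|A|$. If $v\in A$, one of its $m$ entries has label $v$. Hence (\ref{KP})--(\ref{trees}) give $\sum_{A\ni v}C_1^{|A|}\|\Phi'_A\|_\infty\le C\|\chi\|_\infty$. The partial sums are holomorphic in all the data and uniformly bounded, so the limit is holomorphic.

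The same estimates show that the cumulant series of $\log\int\exp(z\sum U_i)\,q_V$, for any subfamily of the $U_i$, converges absolutely for $|z|\le1$. Its exponential equals the integral near $z=0$, and therefore at $z=1$. Apply this to the numerator and the denominator of (\ref{marg}). The tuples without labels cancel, and the remaining ones add up to $\Phi'^B$.
\end{proof}

We restore the time index and abbreviate $\mathcal{G}_n(\Phi,\xi)=\mathcal{G}_n(\Phi,\xi,\chi_n)$. Suppose that $\Phi$ is real and that $\tau_n+\xi$ maps $I^V$ into itself. Start from the PDF proportional to $e^{\Phi^V}q_{n,V}$, apply $\iota_n(\tau_n+\xi)$, and then apply the model. By (A2) and (\ref{marg}), the resulting distribution has the marginals
\begin{equation}\label{allmarg}
e^{\Phi'^B}q_{n+1,B},\qquad B\subset V,\qquad\Phi'=\mathcal{G}_n(\Phi,\xi).
\end{equation}

For a potential $\Theta$, let $\xi_n^\loc[\Theta]$ be the vector field with components $\xi_{n,v}^{B(v,r)}[\Theta,\Theta]$. By our convention on parameters, $\langle\xi_n^\loc[\Theta]\rangle<c_1$. Put $c_0=\min\{c_2,c_3,1\}/2$. Fix $\kappa_0<c_3$ so small that
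\begin{equation}\label{kappa0}
C_1^\Delta\kappa_0\le1/3,\qquad\Delta\kappa_0\le\varrho/3,\qquad\pn{\mathcal{G}_n(\Phi,\xi,\chi)}\le c_0/4\quad\mbox{whenever }\|\chi\|_\infty\le\kappa_0 .
\end{equation}
From now on $\kappa<\kappa_0$. For potentials of norm at most $c_0$, Cauchy's estimate shows that $\xi_n[\cdot,\cdot]$ is $C$-Lipschitz and that
\begin{equation}\label{contract}
\pn{\mathcal{G}_n(\Phi,\xi_n^\loc[\Theta])-\mathcal{G}_n(\tilde\Phi,\xi_n^\loc[\tilde\Theta])}\le\tfrac14\pn{\Phi-\tilde\Phi}+\tfrac14\pn{\Theta-\tilde\Theta}.
\end{equation}
Define $\Phi_1=\Phi_1^\loc=0$ and
\[
\Phi_{n+1}=\mathcal{G}_n\bigl(\Phi_n,\xi_n^V[\Phi_n,\Phi_n]\bigr),\qquad\Phi^\loc_{n+1}=\mathcal{G}_n\bigl(\Phi^\loc_n,\xi_n^\loc[\Phi^\loc_n]\bigr).
\]
By Lemma \ref{MA}, (\ref{allmarg}) and induction, the first sequence describes the Bayesian filter: $\pi^f_{n,B}=e^{\Phi_n^B}q_{n,B}$ for all $B$, and
\[
T_n=\iota_n\bigl(\tau_n+\xi_n^V[\Phi_n,\Phi_n]\bigr)
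\]
is the optimal transport map from $\pi_n^f$ to $\pi_n^a$ in all $N$ variables. The second sequence is the infinite-ensemble version of (\ref{LP})--(\ref{LET}).

\begin{lemma}\label{bias}
For all $n\ge1$,
\[
\pn{\Phi_n^\loc-\Phi_n}+\bigl\langle\xi_n^\loc[\Phi_n^\loc]-\xi_n^V[\Phi_n,\Phi_n]\bigr\rangle\le C(\kappa/\kappa_0)^{r/2}.
\]
\end{lemma}

\begin{proof}
Replace $\chi_{n,v}$ by $z_v\chi_{n,v}$ at all times, where $z\in\mathbb{C}^V$ and $|z_v|<\kappa_0/\kappa$. This does not affect $q_n$, $\tau_n$ or the norms. The two differences in the lemma become holomorphic functions of $z$, bounded by $C$. For real $z$ we still have a filtering model, because $|z_v\chi_{n,v}|<1$ and $\int\chi_{n,v}\,q_{n+1,v}\,dx_v'=0$.

Let $z$ be real with at most $r/2$ non-zero entries. Consider the finest partition of $V$ such that each ball $B(v,1)$ with $z_v\ne0$ lies in a single class. Every class has diameter at most $r$, so $B(v,r)$ contains the class of $v$. Different classes evolve independently and are observed separately. Hence $\pi_n^f$ and $\pi_n^a$ are products over the classes. Likewise, the marginal of $\pi_n^f$ on $B(v,r)$ and its reweighted version are products of the same two factors on the class of $v$ with measures on the rest of the window.

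The optimal map between two product measures is the product of the optimal maps. The $v$th components of the window map and of $T_n$ therefore coincide, and by continuity they do so everywhere. Thus $\xi_n^\loc[\Phi_n]=\xi_n^V[\Phi_n,\Phi_n]$, and induction gives $\Phi_n^\loc=\Phi_n$.

Both differences thus vanish at the real points of every coordinate subspace of dimension at most $r/2$. Consequently all their Taylor coefficients of degree at most $r/2$ vanish. Restrict to the diagonal $z_v=\zeta$, $|\zeta|<\kappa_0/\kappa$, and apply the Schwarz lemma at $\zeta=1$.
\end{proof}

We can now treat the finite ensemble. For $A\subset V$ let $W_{n,A}$ be the $1$-Wasserstein distance between marginals on $A$ for the metric $\max_{v\in A}|x_v-x'_v|/\sigma_{n,v}$. This metric dominates the maximum norm. For accurate observations it measures errors relative to the observational resolution.

\begin{theorem}\label{main}
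There are constants $\kappa_0,C>0$, depending only on $\Delta,\Lambda,\varrho$, and a constant $C_\sigma$, depending also on $\sigma$, such that the following holds. Assume {\rm(A1)} and {\rm(A2)} with $\kappa<\kappa_0$. Let $r,k,n_*$ be positive integers, let $b=\max_v|B(v,r)|$, let $\varepsilon,\delta\in(0,1)$, and let
\begin{equation}\label{size}
M\ge\exp\Bigl(C_\sigma\bigl(kb+\log(1/\varepsilon)\bigr)^2\Bigr)\,\log\frac{2Nn_*}\delta .
\end{equation}
Then, with probability at least $1-\delta$, the localized ET filter {\rm(\ref{LP})--(\ref{LET})} satisfies
\begin{equation}\label{resultA}
W_{n,A}(\hat\pi_n^a,\pi_n^a)\le C(\kappa/\kappa_0)^{r/2}+\varepsilon
\end{equation}
for all $n\le n_*$ and all $A\subset V$ with $1\le|A|\le k$. On the same event, the ensembles at each time $n\le n_*$ satisfy
\begin{equation}\label{resultB}
\max_{v\in V}\ \frac1{\sigma_{n,v}}\Bigl(\frac1M\sum_{j=1}^M\bigl|x^a_{j,v}-T_{n,v}(x_j^f)\bigr|^2\Bigr)^{1/2}\le C(\kappa/\kappa_0)^{r/2}+\varepsilon ,
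\end{equation}
where $T_n$ is the optimal transport map from $\pi_n^f$ to $\pi_n^a$.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon C_2^{-kb}$ and $\ell=\lceil\log(2/\eta)\rceil$, where $C_2\ge e$ is a large constant. Then $kb\le\ell\le C(kb+\log(1/\varepsilon))$ and $\eta\ge2e^{-\ell}$. Put $h=1/\lceil\exp(C_\sigma'\ell)\rceil$ with a large constant $C_\sigma'$.

\emph{Step 1: sampling errors.} Let $\bar\pi_1=\pi_1^f$. For $n>1$ let $\bar\pi_n$ be the distribution obtained by applying the model to $\hat\pi^a_{n-1}$. Given the past, the forecast members are independent, and the average of their laws is $\bar\pi_n$. For $U\subset V$ divide $I^U$ into cubes $Q$ of side $h$. Let $\mathcal{E}$ be the event that
\[
|\hat\pi^f_{n,U}(Q)-\bar\pi_{n,U}(Q)|\le h^{\ell+1}
\]
for all $n\le n_*$, all $|U|\le\ell$ and all $Q$. By Hoeffding's inequality, $\mathcal{E}$ fails with probability at most
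\[
2n_*(N+1)^\ell h^{-\ell}\exp(-2Mh^{2\ell+2}).
\]
This is at most $\delta$ under (\ref{size}). The rest of the proof is deterministic and takes place on $\mathcal{E}$.

Every bounded measurable function $F$ of $x_U$, $|U|\le\ell$, satisfies
\begin{equation}\label{cells}
|(\hat\pi_n^f-\bar\pi_n)(F)|\le h\|F\|_\infty+\sum_Q\bar\pi_{n,U}(Q)\,\osc_QF .
\end{equation}
We draw two consequences. The first is
\begin{equation}\label{dual1}
|(\hat\pi_n^f-\bar\pi_n)(f)|\le\eta\|f\|\qquad\mbox{for all }f\in\mathcal{A},
\end{equation}
where $\mathcal{A}$ is the space belonging to time $n$. It suffices to check this for a product of one-site functions of norm one from the spaces $E_{v,l}$, $l\ge1$. We use Lemma \ref{onesite}(i). With more than $\ell$ factors, the left-hand side is at most $2e^{-\ell}\le\eta$. Otherwise (\ref{cells}) bounds it by $h+\ell h^{1/2}\le\eta$.

The second consequence concerns a window $B$. Let $\hat\nu$ and $\bar\nu$ be the probability measures obtained by reweighting $\hat\pi^f_{n,B}$ and $\bar\pi_{n,B}$ with $g_{n,B}$. Then
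\begin{equation}\label{wass}
W_2^2(\hat\pi^f_{n,B},\bar\pi_{n,B})+W_2^2(\hat\nu,\bar\nu)\le C_\sigma^b\,h .
\end{equation}
To see this, note that $g_{n,B}$ vanishes outside the box $J_{n,B}$. Inside, its size and its Lipschitz constant are at most $C_\sigma^b$. The one-site transition densities lie between $1/C$ and $C$. Hence $\bar\pi_n(g_{n,B})\ge C_\sigma^{-b}$, and the cubes that meet both the box and its complement have total mass at most $Cbh$. Apply (\ref{cells}) to $F$, $g_{n,B}$ and $Fg_{n,B}$, where $F$ is $1$-Lipschitz and $|F|\le\sqrt b$. This shows that $\hat\pi_n^f(g_{n,B})\ge\bar\pi_n(g_{n,B})/2>0$ and that both $W_1$ distances are at most $C_\sigma^bh$. Now (\ref{wass}) follows from $W_2^2\le\sqrt b\,W_1$.

\emph{Step 2: a comparison sequence.} We construct real potentials $\tilde\Phi_n$, which depend on the ensemble. They have norm at most $c_0/4$, and the PDFs $e^{\tilde\Phi_n^U}q_{n,U}$, $U\subset V$, are the marginals of a distribution $\tilde\pi_n$. Let $\bar\rho_{n,U}$ be the density of $\bar\pi_{n,U}$ with respect to $q_{n,U}$. By (A2) it extends holomorphically to $\Omega^U$. Functions $D_{n,A}$ on $\Omega^A$ are uniquely defined by
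\begin{equation}\label{moebius}
\bar\rho_{n,U}-e^{\tilde\Phi_n^U}=\sum_{\emptyset\ne A\subset U}D_{n,A},\qquad U\subset V .
\end{equation}
We prove by induction that
\begin{equation}\label{hyp}
\max_A\|D_{n,A}\|_\infty\le\eta,\qquad\pn{\tilde\Phi_n-\Phi_n^\loc}\le C_3^b\eta ,
\end{equation}
with a constant $C_3$ that does not depend on $C_2$. For $n=1$ take $\tilde\Phi_1=0$.

Assume (\ref{hyp}) at time $n$. A function $f_\alpha\in E_\alpha$ with $\supp\alpha=A\ne\emptyset$ has mean zero in each of its variables. So (\ref{moebius}) gives $(\bar\pi_n-\tilde\pi_n)(f_\alpha)=\int f_\alpha D_{n,A}\,q_{n,A}$. Together with (\ref{dual1}) this yields
\begin{equation}\label{dual2}
|(\hat\pi_n^f-\tilde\pi_n)(f)|\le2\eta\|f\|\qquad\mbox{for all }f\in\mathcal{A}.
\end{equation}

Next we correct $\tilde\Phi_n$ so that it describes $\bar\pi_n$ exactly on every window. If $|U|\le b$, then $|\tilde\Phi_n^U|\le b$ on $\Omega^U$, and so $|\bar\rho_{n,U}e^{-\tilde\Phi_n^U}-1|\le(2e)^b\eta\le1/2$. For sets $A$ contained in some window put
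\[
\Theta_{n,A}=\tilde\Phi_{n,A}+\sum_{\emptyset\ne U\subset A}(-1)^{|A\setminus U|}\log\bigl(\bar\rho_{n,U}\,e^{-\tilde\Phi_n^U}\bigr).
\]
For all other $A$ put $\Theta_{n,A}=\tilde\Phi_{n,A}$. By M\"obius inversion, $e^{\Theta_n^B}=\bar\rho_{n,B}$ for every window $B$. A site lies in at most $b$ windows, hence in at most $b2^b$ of the modified sets. Therefore
\begin{equation}\label{theta}
\pn{\Theta_n-\tilde\Phi_n}\le b2^b\cdot C_1^b\cdot2^b\cdot2(2e)^b\eta\le C_3^b\eta ,
\end{equation}
which fixes $C_3$. For large $C_2$ we get $\pn{\Theta_n}\le c_0$.

Put $S_n=\tau_n+\xi_n^\loc[\Theta_n]$ and $s_j=\iota_n^{-1}(x_j^a)$. The $s_j$ lie in $I^V$, since (\ref{LET}) averages values in $J_{n,v}$. By Lemma \ref{MA}, $\iota_{n,v}\circ S_{n,v}$ is the $v$th component of the optimal map from $\bar\pi_{n,B}$ to $\bar\nu$ for $B=B(v,r)$. In particular $S_n$ maps $I^V$ into itself. Apply Lemma \ref{stab} to the solution of (\ref{LP}), and use (\ref{wass}) and Jensen's inequality in (\ref{LET}). The result is
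\begin{equation}\label{lperr}
\frac1M\sum_j|s_{j,v}-S_{n,v}(x_j^f)|^2\le C_\sigma^b\,h\le\eta^2\qquad\mbox{for all }v\in V .
\end{equation}

Define $\tilde\Phi_{n+1}=\mathcal{G}_n(\tilde\Phi_n,\xi_n^\loc[\Theta_n])$. It has the required norm and marginals by (\ref{kappa0}) and (\ref{allmarg}). From (\ref{contract}), (\ref{hyp}) and (\ref{theta}) we obtain
\[
\pn{\tilde\Phi_{n+1}-\Phi_{n+1}^\loc}\le\tfrac14C_3^b\eta+\tfrac12C_3^b\eta\le C_3^b\eta .
\]
To estimate $D_{n+1,A}$, fix $x'\in\Omega^A$ and put $\chi_A(s)=\prod_{v\in A}\chi_{n,v}(x_v',s_{B(v,1)})$. Expanding the products in (A2) and (\ref{marg}) gives
\[
D_{n+1,A}(x')=\frac1M\sum_j\Bigl(\chi_A(s_j)-\chi_A\bigl(S_n(x_j^f)\bigr)\Bigr)+(\hat\pi_n^f-\tilde\pi_n)(\chi_A\circ S_n).
\]
At real points, the partial derivatives of $\chi_{n,v}$ with respect to $s$ are at most $\kappa/\varrho$. By (\ref{lperr}) and (\ref{kappa0}), the first term is at most $|A|\kappa^{|A|-1}\Delta\kappa\eta/\varrho\le\eta/3$. Lemma \ref{compose} and (\ref{algebra}) give $\|\chi_A\circ S_n\|\le(C_1^\Delta\kappa)^{|A|}\le1/3$. By (\ref{dual2}), the second term is at most $2\eta/3$. This completes the induction. Note that the large factor $C_3^b$ never enters the recursion for $D_{n,A}$.

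\emph{Step 3: comparison with the Bayesian filter.} Put
\[
S_n'=\tau_n+\xi_n^V[\tilde\Phi_n,\Phi_n].
\]
By Lemma \ref{MA}, $\iota_n\circ S_n'$ pushes $\tilde\pi_n$ forward to $\pi_n^a$. Combine Lemma \ref{bias}, (\ref{hyp}), (\ref{theta}) and the Lipschitz continuity of $\xi_n[\cdot,\cdot]$. This gives
\begin{equation}\label{maps}
\|S_{n,v}-\iota_{n,v}^{-1}\circ T_{n,v}\|_\infty+\|S_{n,v}-S'_{n,v}\|_\infty\le C(\kappa/\kappa_0)^{r/2}+CC_3^b\eta
\end{equation}
for every $v$. Together with (\ref{lperr}), this proves (\ref{resultB}) for large $C_2$.

Finally let $|A|\le k$, and let $F$ be $1$-Lipschitz on $I^A$ for the maximum norm. We may assume $|F|\le1$. The function $F\circ S_n$ depends on at most $kb\le\ell$ variables. By the Hessian bound in Lemma \ref{MA}, its oscillation on a cube of side $h$ is at most $C_\sigma bh$. Consider the five numbers
\[
\frac1M\sum_jF(s_j),\quad\hat\pi_n^f(F\circ S_n),\quad\bar\pi_n(F\circ S_n),\quad\tilde\pi_n(F\circ S_n),\quad\tilde\pi_n(F\circ S_n')=\pi_n^a(F\circ\iota_n^{-1}).
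\]
The first three consecutive differences are at most $k\eta$, $C_\sigma bh\le\eta$ and $2^{kb}\eta$, by (\ref{lperr}), (\ref{cells}) and (\ref{moebius})--(\ref{hyp}), respectively. The last difference is bounded by (\ref{maps}). For large $C_2$, Kantorovich--Rubinstein duality now gives (\ref{resultA}).
\end{proof}

The last factor in (\ref{size}) cannot be improved. Take $q_{n,v}=g_{n,v}=1$ and $\chi_{n,v}=0$, so that (\ref{LET}) is the identity. Independently for each pair $(n,v)$, all members lie in $[0,1/2]$ with probability $2^{-M}$, and then $W_{n,\{v\}}\ge1/8$. Avoiding this everywhere with probability $1-\delta\ge1/2$ requires $M\ge\log_2(Nn_*/2\delta)$. A logarithmic dependence on the horizon is also needed for the bootstrap filter \citep{dmg}. If only one marginal is of interest, however, distant sites play no role.

\begin{corollary}
Fix $n$ and a set $A$ with $1\le|A|\le k$. Let $V'$ be the set of sites within distance $n(r+1)$ of $A$. Then {\rm(\ref{resultA})} holds for this $n$ and $A$ with probability at least $1-\delta$, and with a larger constant $C$, if {\rm(\ref{size})} holds with $Nn_*$ replaced by $|V'|\,n$.
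\end{corollary}

\begin{proof}
Define a reduced model by setting $\chi_{\cdot,v}=0$ at all sites at distance at least $n(r+1)$ from $A$. Its restriction to $V'$ is a model on the induced subgraph, to which Theorem \ref{main} applies. In one cycle of the algorithm, information travels a distance of at most $r+1$. So $\hat\pi^a_{n,A}$ has the same law for this model as for the original one.

It remains to compare the two Bayesian filters. For either model on $V$, the map $\iota_n(\tau_n+\xi_n^V[0,\Phi_n])$ pushes $q_{n,V}$ forward to $\pi_n^a$. Introduce $z$ as in Lemma \ref{bias}. If $z$ is real with at most $r/2$ non-zero entries, then the class of a site $v\in A$ lies in $B(v,r)$, and the class and its dynamics are the same in both models. The $v$th components of the two maps then agree. By the Schwarz lemma, the two functions $\xi_{n,v}^V[0,\Phi_n]$ differ by at most $C(\kappa/\kappa_0)^{r/2}$ at $z=(1,\ldots,1)$. The same bound follows for the distance $W_{n,A}$ between the two filters.
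\end{proof}

On a grid in $\mathbb{Z}^d$ we have $b\le(2r+1)^d$ and $|V'|\le k(2n(r+1)+1)^d$. Let $\varepsilon\le1/2$ and choose $r$ proportional to $\log(1/\varepsilon)$. Theorem \ref{main} then gives the ensemble size stated in the introduction, with constants that also depend on $d$, $k$, $\sigma$ and $\kappa$. For a prescribed marginal, the factor $\log(2Nn/\delta)$ becomes $\log(2n/\delta)$.

\section{Conclusions}

For the models considered here, localization is the only modification that the ET method needs in order to work with $M\ll N$. No inflation, rejuvenation or smoothing across windows is required. The separate linear programs yield compatible updates because each of them approximates one component of a single global optimal map.

The result is perturbative in $\kappa$, and its constants are far too large to guide the choice of $M$ in practice. In contrast to the theorem of \citet{rvh}, it needs analytic coefficients, its threshold depends on the bound $\Lambda$ for the likelihood, and it covers horizons that are exponentially long in $M$ rather than infinite. An infinite horizon would require a proof that the filter recovers from rare large sampling errors. Smooth tapers, unbounded state spaces and deterministic dynamics also remain open.

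\begin{thebibliography}{99}

\bibitem[Al-Jarrah et~al.(2023)]{aljarrah}
M.~Al-Jarrah, B.~Hosseini, and A.~Taghvaei. Optimal transport particle filters. arXiv:2304.00392, 2023.

\bibitem[Bengtsson et~al.(2008)]{bbl}
T.~Bengtsson, P.~Bickel, and B.~Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. \emph{IMS Collections}, 2:316--334, 2008.

\bibitem[Brenier(1991)]{brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Cheng et~al.(2026)]{csw}
X.~Cheng, D.~Sanz-Alonso, and N.~Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.

\bibitem[Cheng and Reich(2013)]{chengreich}
Y.~Cheng and S.~Reich. A McKean optimal transportation perspective on Feynman--Kac formulae with application to data assimilation. arXiv:1311.6300, 2013.

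\bibitem[Corenflos et~al.(2021)]{corenflos}
A.~Corenflos, J.~Thornton, G.~Deligiannidis, and A.~Doucet. Differentiable particle filtering via entropy-regularized optimal transport. In \emph{Proc. ICML}, 2021. arXiv:2102.07850.

\bibitem[Del~Moral and Gerber(2026)]{dmg}
P.~Del~Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.

\bibitem[Farchi and Bocquet(2018)]{farchi}
A.~Farchi and M.~Bocquet. Comparison of local particle filters and new implementations. \emph{Nonlin. Processes Geophys.}, 25:765--807, 2018.

\bibitem[F\'eray et~al.(2016)]{fmn}
V.~F\'eray, P.-L.~M\'eliot, and A.~Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.

\bibitem[Gigli(2011)]{gigli}
N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54:401--409, 2011.

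\bibitem[Graham and Thiery(2019)]{graham}
M.~M.~Graham and A.~H.~Thiery. A scalable optimal-transport based local particle filter. arXiv:1906.00507, 2019.

\bibitem[Jorgensen et~al.(2026)]{jorgensen}
F.~J.~N.~Jorgensen, R.~Baptista, F.~Hoffmann, and Y.~Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.

\bibitem[Khoo and Tang(2025)]{khoo}
Y.~Khoo and T.~Tang. Convex relaxation approaches for high-dimensional optimal transport. arXiv:2511.13847, 2025.

\bibitem[Kolesnikov and Zaev(2013)]{kz}
A.~V.~Kolesnikov and D.~A.~Zaev. Optimal transportation of processes with infinite Kantorovich distance. Independence and symmetry. arXiv:1303.7255, 2013.

\bibitem[Koteck\'y and Preiss(1986)]{kp}
R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.}, 103:491--498, 1986.

\bibitem[Li and Nochetto(2021)]{linochetto}
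W.~Li and R.~H.~Nochetto. Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.}, 41:1941--1965, 2021.

\bibitem[Myers et~al.(2021)]{myers}
A.~Myers, A.~H.~Thiery, K.~Wang, and T.~Bui-Thanh. Sequential ensemble transform for Bayesian inverse problems. \emph{J. Comput. Phys.}, 427, 2021. arXiv:1909.09591.

\bibitem[Rebeschini and van Handel(2015)]{rvh}
P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25:2809--2866, 2015.

\bibitem[Regts(2023)]{regts}
G.~Regts. Absence of zeros implies strong spatial mixing. \emph{Probab. Theory Related Fields}, 186:621--641, 2023.

\bibitem[Reich(2013)]{reich}
S.~Reich. A nonparametric ensemble transform method for Bayesian inference. \emph{SIAM J. Sci. Comput.}, 35:A2013--A2024, 2013. arXiv:1210.0375.

\bibitem[Tong(2018)]{tong}
X.~T.~Tong. Performance analysis of local ensemble Kalman filter. \emph{J. Nonlinear Sci.}, 28:1397--1442, 2018.

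\end{thebibliography}

\end{document}
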